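# The Limits of Crispification: Finitely Valued Fuzzy Ontologies with Graded Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy description logics over a finite chain of truth degrees are usually decided by translation into classical ones. These translations keep equality two-valued. We determine what happens when equality is graded too, as is usual in mathematical fuzzy logic. Fix a chain with $n\ge3$ degrees. For every t-norm other than the minimum, consistency is undecidable already in $\mathcal{ALCIF}$. For the minimum, it is $(n-1)$-ExpTime-complete in all logics from $\mathcal{ALCIF}$ to $\mathcal{SHIQ}$ (with numbers in unary), so each degree costs exactly one exponential. Entailment of fuzzy conjunctive queries over simple roles is decidable in these logics as well. In $\mathcal{ALCOIN}$, the minimum also leads to undecidability. Hence over no such chain can OWL 2 DL with graded equality be effectively reduced to classical OWL 2 DL.

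## 1 Introduction

Description logics (DLs) are the formal basis of the ontology language OWL 2, whose DL version corresponds to $\mathcal{SROIQ}$ [16]. Fuzzy DLs allow concepts and roles to hold to a degree. Over the real unit interval, many of them are undecidable once general concept inclusions (GCIs) are admitted [5].

The standard remedy is to use finitely many degrees. A fuzzy ontology can then be *crispified*, that is, translated into a classical ontology about its cuts [22, 4]. Borgwardt, Mailis, Peñaloza and Turhan [6] made this translation polynomial for $\mathcal{SROIN}$ and extended it to conjunctive queries (CQs). They also found that earlier treatments of number restrictions were incorrect. Their paper ends with the goal of a polynomial reduction for any finitely valued fuzzy DL that extends OWL 2 DL. Behind this goal lies the expectation that finitely many degrees come essentially for free.

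One predicate is never fuzzy in this line of work, namely equality. Yet statements of identity are among the most natural candidates for a degree. An ontology that merges two medical databases may contain

$$\langle \mathsf{p}_1\approx\mathsf{p}_2\ge0.8\rangle,\quad \mathsf{hasMother}(\mathsf p_1,\mathsf m_1),\quad \mathsf{hasMother}(\mathsf p_2,\mathsf m_2),\quad \top\sqsubseteq{\le}1\,\mathsf{hasMother},$$

and it should follow that $\mathsf m_1\approx\mathsf m_2$ holds to degree $0.8$. Two-valued equality cannot express this. Mathematical fuzzy logic has a standard semantics that can: equality is a similarity relation that all predicates respect [15]. Adding such relations to fuzzy DLs has been proposed in [1].

We show that under this semantics the expectation fails for every chain with more than two elements.

**Theorem 1.** *Fix a chain with $n\ge3$ elements and a t-norm $\otimes$ on it, and let equality be graded.*

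1. *If $\otimes\ne\min$, then consistency in $\mathcal{ALCIF}$ is undecidable.*
2. *If $\otimes=\min$, then consistency is $(n-1)$-ExpTime-complete in every logic between $\mathcal{ALCIF}$ and $\mathcal{SHIQ}$, with numbers in unary. Entailment of fuzzy CQs over simple roles is in $n$-ExpTime, and is $(n-1)$-ExpTime-complete for queries of bounded size.*
3. *If $\otimes=\min$, then consistency in $\mathcal{ALCOIN}$ is undecidable.*

With two-valued equality, the reduction of [6] places $\mathcal{ALCIF}$ in ExpTime and makes $\mathcal{ALCOIN}$ decidable, for every finite t-norm. Our lower bounds use only the syntax of [6], including its assertions $\langle C(a)\le d\rangle$. They need no assertions about equality.

The proofs rest on three observations.

- A functional role carries similar elements to similar elements. If some degree is not idempotent, this turns a path of similar elements into a grid.
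- Under the minimum, equality is a family of nested equivalence relations. The subclasses of a class can serve as a delay line, from which the class builds an exponentially slower clock.
- Conversely, without nominals, the neighbourhood of a class can be summarised by an object that is only exponentially larger than the summaries of its subclasses.

Section 2 fixes the definitions. Section 3 treats the t-norms other than the minimum. Sections 4 and 5 give the lower and upper bounds for the minimum. Section 6 discusses related work and Section 7 concludes. Two longer verifications are in the appendix.

## 2 Preliminaries

### 2.1 Finite Fuzzy Logics

Let $\mathscr C$ be a chain of $n$ degrees with least element $0$ and greatest element $1$. A *t-norm* $\otimes$ is an associative, commutative and monotone operation on $\mathscr C$ with unit $1$. Its *residuum* is determined by $u\otimes v\le w$ iff $v\le u\Rightarrow w$, and we put $\ominus u:=u\Rightarrow0$. The dual of $\otimes$ is written $\oplus$. The *Gödel* t-norm is $\min$, with dual $\max$.

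If $u$ is idempotent and $u\le v$, then $u=u\otimes u\le u\otimes v\le u$. Thus $\otimes$ agrees with $\min$ on idempotent degrees, and every t-norm other than $\min$ has a degree that is not idempotent.

We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-ExpTime consists of the problems decidable in time $\exp_j(\mathrm{poly})$.

### 2.2 Fuzzy DLs with Graded Equality

A *role* is a role name $r$ or its inverse $r^-$. *Concepts* are built from concept names, $\top$ and $\bot$ with the constructors listed below. An *ontology* is a finite set of

- GCIs $\langle C\sqsubseteq D\ge d\rangle$,
- role inclusions $\langle r\sqsubseteq s\ge d\rangle$ and transitivity axioms $\mathrm{trans}(r)$, and
- assertions $\langle C(a)\bowtie d\rangle$, $\langle r(a,b)\bowtie d\rangle$ and $\langle a\approx b\bowtie d\rangle$, where ${\bowtie}\in\{\le,\ge\}$.

Lower bounds $d$ are nonzero. We omit the bound "$\ge1$" and write $C\equiv D$ for two GCIs.

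A role is *transitive* if it or its inverse is declared so. It is *simple* if no transitive role lies below it in the hierarchy generated by the role inclusions and their inverses. Number restrictions use only simple roles, and their numbers are written in unary.

**Definition 2.** An *interpretation* $\mathcal I$ has a nonempty domain $\Delta$. It maps individual names to elements, concept names to functions $\Delta\to\mathscr C$, and role names to functions $\Delta^2\to\mathscr C$. It also has a *graded equality* $E\colon\Delta^2\to\mathscr C$. For all names $A,r$ and all elements we require

$$E(x,x)=1,\qquad E(x,y)=E(y,x),\qquad E(x,y)\otimes E(y,z)\le E(x,z),$$
$$A(x)\otimes E(x,x')\le A(x'),\qquad r(x,y)\otimes E(x,x')\otimes E(y,y')\le r(x',y').$$

The last two conditions are called *extensionality*.

We drop the superscript $\mathcal I$ and put $r^-(x,y)=r(y,x)$. The constructors $\top,\bot,\sqcap,\sqcup,\neg$ are interpreted by $1,0,\otimes,\oplus,\ominus$, and the others as follows.

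| Concept | Value at $x$ |
|---|---|
| $\exists r.C$ | $\max_y\ r(x,y)\otimes C(y)$ |
| $\forall r.C$ | $\min_y\ r(x,y)\Rightarrow C(y)$ |
| $\{a\}$ | $E(x,a)$ |
| ${\ge}m\,r.C$ | $\max_{y_1,\dots,y_m}\big(\min_j r(x,y_j)\otimes C(y_j)\big)\otimes\min_{j<l}\ominus E(y_j,y_l)$ |
| ${\le}m\,r.C$ | $\min_{y_0,\dots,y_m}\big(\min_j r(x,y_j)\otimes C(y_j)\big)\Rightarrow\max_{j<l}E(y_j,y_l)$ |

The last two rows are the usual first-order readings of number restrictions (cf. [4]), with $E$ in place of identity. If $E$ is the identity, the table gives the semantics of [6].

A GCI holds if $C(x)\otimes d\le D(x)$ for all $x$, and role inclusions are read in the same way. Transitivity means $r(x,y)\otimes r(y,z)\le r(x,z)$. Assertions bound $C(a)$, $r(a,b)$ and $E(a,b)$. An ontology is *consistent* if it has a model. Identifying elements with $E(x,y)=1$ changes no value, so we may assume that $E(x,y)=1$ only if $x=y$.

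We consider three fragments of $\mathcal{SROIQ}$.

- $\mathcal{SHIQ}$ allows all of the above except nominals $\{a\}$.
- $\mathcal{ALCOIN}$ has no role axioms, and only number restrictions with $C=\top$.
- $\mathcal{ALCIF}$ is $\mathcal{ALCOIN}$ without nominals and with ${\le}1\,r$ as the only number restrictions.

*Remark.* Without number restrictions, graded equality is harmless. It can be replaced by a reflexive, symmetric and transitive role $\mathsf{eq}$ with the axioms $\exists\mathsf{eq}.A\sqsubseteq A$, $\mathsf{eq}\,r\sqsubseteq r$ and $r\,\mathsf{eq}\sqsubseteq r$, reading $\{a\}$ as $\exists\mathsf{eq}.\{a\}$. The result can be crispified as usual.

### 2.3 Conjunctive Queries

A (Boolean) *fuzzy CQ* $q$ is a finite set of atoms $A(x)$, $r(x,y)$ and $x\approx y$ over variables and individual names. Equality atoms are evaluated by $E$. We write $\mathcal I\models q\ge d$ if, under some assignment, the $\otimes$-product of the atoms is at least $d$. An ontology $\mathcal O$ *entails* $q\ge d$ if this holds in all its models. A *threshold CQ* instead gives each atom its own lower bound [6].

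For a fresh name $B$, the ontology $\mathcal O$ is inconsistent iff it entails $B(a)\ge1$. All our lower bounds therefore apply to both kinds of queries, even with one atom.

## 3 Undecidability for T-Norms Other Than the Minimum

Let $\otimes\neq\min$, and let $e$ be the largest degree with $e^2:=e\otimes e<e$. Then $0<e<1$. Call a degree $u$ *high* if $u\otimes e=e$. We use two facts.

- **(H1)** The degree $1$ is high, every high degree exceeds $e$, and the high degrees are closed upwards and under $\otimes$.
- **(H2)** If $u,v>e$, then $u\otimes v>e$, since both are idempotent.

A tiling system consists of a finite set $T$ and relations $H,V\subseteq T^2$. It is undecidable whether $\mathbb N^2$ can be labelled by $T$ so that horizontal neighbours are in $H$ and vertical neighbours are in $V$ [3].

Write $C^2$ for $C\sqcap C$. Let $\tau,\tau'$ range over $T$ and $c$ over $\mathbb Z_4$. The ontology $\mathcal O_T$ consists of:

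1. $\langle\top\sqsubseteq K\ge e\rangle$, $\ \langle K(a)\le e\rangle$, and $\exists s.K\sqsubseteq K$ for $s\in\{r,h,h^-\}$;
2. $A_\tau\sqcap\bar A_\tau\equiv K$, and $D\sqsubseteq K$, where $D$ is the conjunction of all $\bar A_\tau$;
3. $P_0(a)$, $\ P_c\sqsubseteq\exists r.P_c$, $\ P_c\sqsubseteq\exists h.\exists h^-.P_{c+1}$;
4. $\langle\top\sqsubseteq{\le}1\,h^-\ge e\rangle$, $\ P_1\sqsubseteq{\le}1\,r$, $\ P_3\sqsubseteq{\le}1\,r$;
5. $A_\tau\sqcap\exists r.A_{\tau'}\sqsubseteq K$ for $(\tau,\tau')\notin V$;
6. $(P_c\sqcap A_\tau)^2\sqsubseteq S_{c,\tau}$;
7. $S_{c,\tau}\sqcap(P_{c+1}\sqcap A_{\tau'})^2\sqsubseteq K^2$ for $(\tau,\tau')\notin H$.

The name $K$ supplies the constant $e$, and $P_c$ marks the columns modulo 4. Vertical neighbours are joined by $r$. Horizontal neighbours are equal to degree at least $e$. We require $r$ to be functional only in the odd columns, since full functionality everywhere would make whole rows similar.

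**Theorem 3.** *If $\otimes\ne\min$, then consistency in $\mathcal{ALCIF}$ is undecidable, even without $\bot,\neg,\sqcup,\forall$.*

*Proof.* We show that $\mathcal O_T$ is consistent iff a tiling exists.

**From a model to a tiling.** Call $x$ *calibrated* if $K(x)=e$. By (1), $a$ is calibrated. By (1), (H1) and (H2), so is every element reached from a calibrated one along a high edge of $r$, $h$ or $h^-$.

At a calibrated $x$ we have $A_\tau(x)\otimes\bar A_\tau(x)=e$. Both factors are at least $e$. By (H2) one of them equals $e$, so the other is high. By (2) and (H1), not all $\bar A_\tau(x)$ are high. Hence some $A_\tau(x)$ is high, and we choose one such $\tau$ as the tile of $x$.

We select calibrated elements $x_{i,j}$ at which $P_{i\bmod4}$ is high. Put $x_{0,0}=a$. Given $x_{i,0}$, axiom (3) yields $z$ and $x_{i+1,0}$ such that $h(x_{i,0},z)$, $h(x_{i+1,0},z)$ and $P_{i+1}(x_{i+1,0})$ are high. Axiom (4), applied at $z$, gives $E(x_{i,0},x_{i+1,0})\ge e$. Given $x_{i,j}$, axiom (3) also yields $x_{i,j+1}$ with $r(x_{i,j},x_{i,j+1})$ high.

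We claim that $E(x_{i,j},x_{i+1,j})\ge e$ for all $j$. Suppose this holds in row $j$. Let $y$ be the one of the two elements that lies in an odd column, and let $z$ be the other. Let $y',z'$ be their selected $r$-successors. Extensionality gives $r(y,z')\ge r(z,z')\otimes E(z,y)\ge e$. Since $r(y,y')$ and $({\le}1\,r)(y)$ are high, $E(y',z')\ge e$. This proves the claim.

If the tiles of $x_{i,j}$ and $x_{i,j+1}$ violated $V$, the left side of (5) would be high at $x_{i,j}$, where $K=e$. Suppose the tiles $\tau,\tau'$ of $x_{i,j},x_{i+1,j}$ violate $H$, and let $c=i\bmod4$. By (6), $S_{c,\tau}(x_{i,j})$ is high, so $S_{c,\tau}(x_{i+1,j})\ge e$ by extensionality. The left side of (7) is then at least $e$ at $x_{i+1,j}$, while the right side is $e^2$. Both cases are contradictory, so we have a tiling.

**From a tiling to a model.** Take $\Delta=\mathbb N^2$ and $a=(0,0)$. Call two distinct points *adjacent* if they lie in the same row and their columns lie in a common set $\{2m,2m+1,2m+2\}$. Let $E$ be $1$ on equal points, $e$ on adjacent points, and $e^2$ otherwise.

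The *hull* of a unary or binary relation is the following fuzzy relation. It is $1$ on the tuples of the relation. It is $e$ on the other tuples that arise from these by replacing one component by an adjacent point. It is $e^2$ elsewhere. In this model a product of two values below $1$ is at most $e^2$. It follows that $E$ is transitive and that all hulls are extensional.

Let $K$ be constantly $e$. Let $P_c$ be $1$ on the columns congruent to $c$, let $A_\tau$ be $1$ on the points with tile $\tau$, and let $\bar A_\tau$ be $1$ on the points with another tile. Elsewhere these names have value $e$, so they are extensional. The remaining names are hulls:

- $S_{c,\tau}$ is the hull of the set of points with column congruent to $c$ and tile $\tau$;
- $r$ is the hull of the set of pairs $((i,j),(i,j+1))$;
- $h$ is the hull of the set of pairs $((i,j),(i,j))$ and $((i+1,j),(i,j))$.

Axioms (1)–(3) and (6) are immediate. The left side of (5) exceeds $e$ only if all three factors are $1$, which the tiling excludes. In (7), the left side exceeds $e^2$ only at a point in a column congruent to $c+1$ that has tile $\tau'$ and $S_{c,\tau}\ge e$. The only adjacent point in a column congruent to $c$ is its left neighbour. That neighbour would have tile $\tau$, which the tiling excludes.

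It remains to check (4). For $s\in\{r,h^-\}$, any two $s$-successors of degree $1$ of a point are equal or adjacent. Together with $E\ge e^2$, this gives $({\le}1\,s)\ge e$ everywhere. For odd $i$, the $r$-successors of $(i,j)$ of degree at least $e$ are $(i-1,j+1)$, $(i,j+1)$ and $(i+1,j+1)$. They are pairwise adjacent, and only one has degree $1$. Hence $({\le}1\,r)=1$ in the odd columns. ∎

## 4 Lower Bounds under Gödel Semantics

From now on $\otimes=\min$. We put $k=n-1$ and rename the degrees $0,1,\dots,k$, so an omitted bound now means "$\ge k$". For $1\le i\le k$, write $x\sim_iy$ if $E(x,y)\ge i$. These are equivalence relations with ${\sim_1}\supseteq\dots\supseteq{\sim_k}$, and $\sim_k$ is the identity. We call $i$ a *level*.

We have $(u\Rightarrow v)\ge i$ iff $u\ge j$ implies $v\ge j$ for all $j\le i$. Also, $\ominus u\ge i$ iff $u=0$. Writing $Y_j=\{y\mid r(x,y)\ge j,\ C(y)\ge j\}$, we obtain:

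- **(L1)** $(\exists r.C)(x)\ge i$ iff $Y_i\ne\emptyset$.
- **(L2)** $({\ge}m\,r.C)(x)\ge i$ iff $Y_i$ meets at least $m$ classes of $\sim_1$.
- **(L3)** $(\forall r.C)(x)\ge i$ iff, for all $j\le i$, every $y$ with $r(x,y)\ge j$ is in $Y_j$.
- **(L4)** $({\le}m\,r.C)(x)\ge i$ iff, for all $j\le i$, the set $Y_j$ meets at most $m$ classes of $\sim_j$.

By extensionality and induction on $C$, whether $C(x)\ge i$ or $r(x,y)\ge i$ holds depends only on the $\sim_i$-classes of $x$ and $y$.

### 4.1 Layered Ontologies

It is convenient to work with a two-valued formalism. A *layered ontology* consists of:

- classical $\mathcal{ALCOI}$ GCIs and concept assertions about one individual $a$, in which $\{a\}$ occurs only positively;
- a level for each concept name, which is $k$ unless stated otherwise;
- *bounds* $\mathrm{bd}(r,m,i)$.

A *model* is a classical model of the GCIs and assertions, together with equivalence relations ${\sim_1}\supseteq\dots\supseteq{\sim_k}$, the last being the identity. Every name of level $i$ must be a union of $\sim_i$-classes. The bound $\mathrm{bd}(r,m,i)$ requires, for all $j\le i$, that the $r$-successors of the members of any one $\sim_j$-class meet at most $m$ classes of $\sim_j$.

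**Lemma 4.** *A layered ontology can be translated in polynomial time into an equiconsistent $\mathcal{ALCOIN}$ ontology under Gödel semantics. If there is no nominal and all bounds have $m=1$, the result is in $\mathcal{ALCIF}$.*

The proof is in Appendix A.

We abbreviate $\exists h_i.\exists h_i^-.C$ by $\Diamond_iC$, and always include the bound $\mathrm{bd}(h_i^-,1,i)$. In every model, $x\in\Diamond_iC$ implies that some $y\sim_ix$ is in $C$. In the models we construct, $h_i$ is $\sim_i$. Then the bound holds, and so does the converse implication.

### 4.2 One Exponential per Degree

Let $k\ge2$ and $p\ge1$. Define

$$N_k=2^p,\qquad N_i=N_{i+1}\cdot2^{N_{i+1}}\quad(2\le i<k).$$

Then $N_2\ge\exp_{k-1}(p)$. We build clocks with these periods.

For $b\in\{0,1\}$ we include $\top\sqsubseteq\exists f_b.\top$ and $\mathrm{bd}(f_b,1,k)$. Thus $f_0$ and $f_1$ are total functions that preserve every $\sim_i$. For $w\in\{0,1\}^*$, let $x\cdot w$ be the element reached from $x$ along $w$. Write $\bigcirc C$ for $\forall f_0.C\sqcap\forall f_1.C$. The *update* $A\leftarrow C$ stands for the two GCIs $C\sqsubseteq\bigcirc A$ and $\neg C\sqsubseteq\bigcirc\neg A$.

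For $i=k,\dots,2$ we axiomatise a name $F_i$ such that

$$(\ast_i)\qquad\text{if }x\in F_i,\text{ then }\ x\cdot w\in F_i\iff N_i\text{ divides }|w|.$$

For $i=k$, we use $p$ names as a binary counter that the updates increment modulo $2^p$. The name $F_k$ holds exactly when the counter is zero. Now let $1\le i<k$, assume $(\ast_{i+1})$, and put $N=N_{i+1}$.

**Blocks.** With a name $B_i$ of level $i$, we add

$$\top\sqsubseteq\Diamond_iF_{i+1}\sqcap\Diamond_iR_i,\qquad R_i\sqsubseteq\bigcirc R_i,\qquad R_i\sqsubseteq(B_i\leftrightarrow F_{i+1}).$$

Let $x\in B_i$, and choose $y\sim_ix$ in $R_i$. Then $y\in F_{i+1}$. Moreover, $x\cdot w\in B_i$ iff $y\cdot w\in B_i$ iff $y\cdot w\in F_{i+1}$. Hence $x\cdot w\in B_i$ iff $N$ divides $|w|$.

**Delay lines.** Let $A$ be a name of level $i$, and let $C$ be a Boolean combination of such names. With a fresh name $M$, let $\mathrm{Delay}_i(C,A)$ consist of

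$$F_{i+1}\sqsubseteq(M\leftrightarrow A),\qquad M\leftarrow(F_{i+1}\sqcap C)\sqcup(\neg F_{i+1}\sqcap M).$$

These axioms imply, for all $x$ and all $w$ of length $N$, that $x\cdot w\in A$ iff $x\in C$. To see this, choose $y\sim_ix$ in $F_{i+1}$. In the first step from $y$, the name $M$ receives the truth value of $C$. By $(\ast_{i+1})$ it keeps this value up to $y\cdot w$, where it is compared with $A$. Finally, $y\cdot w\sim_ix\cdot w$.

**The next clock.** For $i\ge2$, take names $X_i,G_i$ of level $i$ and a name $Z_i$. Abbreviate $B_i\sqcup G_i$ by $Y_i$, and add

$$F_i\equiv B_i\sqcap G_i,\qquad F_i\sqsubseteq Z_i,\qquad Z_i\sqsubseteq\neg X_i\sqcap\bigcirc(B_i\sqcup Z_i),$$
$$G_i\leftarrow X_i\sqcap Y_i,\qquad \mathrm{Delay}_i\big(\neg(X_i\leftrightarrow Y_i),\,X_i\big).$$

Start at $x\in F_i$ and follow any branch. The name $B_i$ cuts the branch into blocks of length $N$. Read the values of $X_i$ in a block as a binary number, least significant bit first.

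Because of $Z_i$, the first block is zero. The concept $Y_i$ holds at a position iff all earlier bits of its block are one, so it is the carry. The delay line therefore makes each block the successor of the preceding one modulo $2^N$. At the start of a later block, $G_i$ holds iff the preceding block consisted of ones. Thus $F_i$ recurs exactly every $2^N$ blocks, which is $(\ast_i)$.

**Theorem 5.** *Under Gödel semantics with $n\ge3$ degrees, consistency in $\mathcal{ALCIF}$ is $(n-1)$-ExpTime-hard.*

*Proof.* We use a tiling game in the style of [9]. An instance consists of a finite set $T$, a subset $T_0$ of border tiles, a tile $\tau_0\in T_0$, relations $H_0,H_1,V\subseteq T^2$, and $p$ in unary. A *solution* is a map $\lambda\colon\{0,1\}^*\to T$ such that, for all $w$,

- $\lambda(\varepsilon)=\tau_0$, and $\lambda(w)\in T_0$ iff $N_2$ divides $|w|$;
- $(\lambda(w),\lambda(wb))\in H_b$ for $b\in\{0,1\}$;
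- $(\lambda(w),\lambda(wu))\in V$ whenever $|u|=N_2$.

Solvability is $k$-ExpTime-hard. Indeed, $k$-ExpTime equals alternating space $\exp_{k-1}(\mathrm{poly})$ [8]. We may assume that in each step an adversary picks a bit $b$, that the machine then picks a transition from a set $\delta_b$, and that it accepts iff it can continue forever. Choose $p$ so that the tape has fewer than $N_2$ cells.

A block of a branch consists of a border tile followed by the tape. The first block spells the initial configuration. Each later block describes one step by the usual Wang tiles, which give the old and new cell contents and the state passed to a neighbouring cell. These tiles are tagged with the direction $b$ taken just after the border tile, and they use a transition from $\delta_b$. The relations $H_b$ enforce the first block, copy the tag and match the passed states. The relation $V$ matches the cell contents. Solutions then correspond to winning strategies of the machine.

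Given an instance, take the axioms above and names $A_\tau,A'_\tau$ of level 1. State that the $A_\tau$ partition the domain, and add

$$A_{\tau_0}(a),\qquad B_1\equiv\bigsqcup_{\tau\in T_0}A_\tau,\qquad A_\tau\sqsubseteq\forall f_b.\bigsqcup_{(\tau,\tau')\in H_b}A_{\tau'},$$
$$\mathrm{Delay}_1(A_\tau,A'_\tau),\qquad A'_\tau\sqsubseteq\bigsqcup_{(\tau,\tau')\in V}A_{\tau'}.$$

This layered ontology has polynomial size. In any model, the tiles at the elements $a\cdot w$ form a solution.

Conversely, let $\lambda$ be a solution. Take as elements all tuples $(w,a_2,\dots,a_k)$ with $a_i\in\mathbb Z_{N_i}$, and write $a_1=|w|$. Two tuples are $\sim_i$-related if they agree on their first $i$ components. The function $f_b$ appends $b$ to $w$ and increments every $a_i$. The individual $a$ is $(\varepsilon,0,\dots,0)$. The names are interpreted as follows.

- The $p$-bit counter shows $a_k$. For $i\ge2$, $F_i$ holds iff $a_i=0$.
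- $B_i$ holds iff $N_{i+1}$ divides $a_i$, and $R_i$ holds iff $a_i\equiv a_{i+1}\pmod{N_{i+1}}$.
- For $2\le i<k$, write $a_i=jN_{i+1}+l$ with $0\le l<N_{i+1}$. Then $X_i$ is bit $l$ of $j$, and $Z_i$ holds iff $j=0$. For $l>0$, $G_i$ holds iff bits $0,\dots,l-1$ of $j$ are one. For $l=0$, it holds iff $j=0$.
- $A_\tau$ holds iff $\lambda(w)=\tau$, and $A'_\tau$ has the value that $A_\tau$ had $N_2$ steps earlier.
- The name $M$ of $\mathrm{Delay}_i(C,A)$ has the value that $C$ had $s$ steps earlier, where $1\le s\le N_{i+1}$ and $s\equiv a_{i+1}\pmod{N_{i+1}}$.

For $i\ge2$, "$s$ steps earlier" refers to the phase $a_i-s$ modulo $N_i$. For $i=1$ it refers to the prefix of $w$ of length $|w|-s$, and the value is false if $|w|<s$.

The conditions $\Diamond_iF_{i+1}$ and $\Diamond_iR_i$ hold because $a_{i+1}$ takes all its values within each $\sim_i$-class. In a delay line, $F_{i+1}$ holds exactly when $s=N_{i+1}$. In that case $M$ agrees with $A$ and the next value of $s$ is $1$. Otherwise $s$ increases by one, so $M$ is unchanged. The remaining axioms restate binary addition and the conditions on $\lambda$. Lemma 4 completes the proof. ∎

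### 4.3 Nominals

A nominal lets us single out one element of each class. The size of a subset of a class can then serve as a counter.

**Theorem 6.** *Under Gödel semantics with $n\ge3$ degrees, consistency in $\mathcal{ALCOIN}$ is undecidable, even with one nominal and numbers at most 2.*

*Proof.* We reduce from non-termination of two-counter machines started with empty counters [18]. We may assume that the initial state $s_0$ is never entered again.

Use pairwise disjoint names $Q_s$ of level 1 for the states, a name $Z$ of level 1, and names $P,M,C_1,C_2$. Here $\bigcirc C$ means $\forall f.C$. The axioms are

$$\top\sqsubseteq\exists f.\top,\qquad \neg Q_{s_0}\sqsubseteq\exists f^-.\top,\qquad \mathrm{bd}(f,1,k),\qquad \mathrm{bd}(f^-,1,k),$$
$$(Q_{s_0}\sqcap P)(a),\qquad Q_{s_0}\sqsubseteq\neg C_1\sqcap\neg C_2\sqcap(\neg P\sqcup\{a\}),\qquad P\leftarrow P,\qquad Q_{\mathrm{halt}}\sqsubseteq\bot,$$
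$$M\sqsubseteq\neg P\sqcap\exists g.\exists g^-.P,\qquad\mathrm{bd}(g,1,k),\qquad\mathrm{bd}(g^-,2,k),\qquad\mathrm{bd}(g^-,1,1).$$

If state $s$ increments counter $c$ and moves to $s'$, we add

$$Q_s\sqsubseteq\Diamond_1(M\sqcap\neg C_c)\sqcap\bigcirc Q_{s'}$$

and the update $C_c\leftarrow C_c\sqcup M$. If $s$ moves to $s'$ when counter $c$ is zero, and otherwise decrements it and moves to $s''$, we add

$$Q_s\sqcap Z\sqsubseteq\neg C_c\sqcap\bigcirc Q_{s'},\qquad Q_s\sqcap\neg Z\sqsubseteq\Diamond_1(M\sqcap C_c)\sqcap\bigcirc Q_{s''}$$

and the update $C_c\leftarrow C_c\sqcap\neg M$. In both cases we also add $C_{3-c}\leftarrow C_{3-c}$. These updates are restricted to $Q_s$, by conjoining $Q_s$ to their left sides.

In a model, let $a_t=f^t(a)$, and let $K_t$ be its $\sim_1$-class. We show by induction on $t$ that $K_t$ carries the state at time $t$, that $P\cap K_t=\{a_t\}$, and that $|C_c\cap K_t|$ is the value of counter $c$. This is clear for $t=0$.

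For the step, we first show that $K_t$ has at most one element in $M$. Such an element shares a $g$-successor $z$ with an element of $P$. By $\mathrm{bd}(g^-,1,1)$ the latter lies in $K_t$, so it is $a_t$. Thus $z$ is the unique $g$-successor of $a_t$. It has at most two $g$-predecessors, and one of them is $a_t\notin M$. This proves uniqueness.

Next, $K_{t+1}$ carries the correct state, which is not $s_0$. So each of its elements has an $f$-predecessor, and by the bounds $f$ is a bijection from $K_t$ to $K_{t+1}$. The updates now give the claim for $t+1$. In particular, the machine never halts.

Conversely, suppose the machine never halts. Take the domain $\mathbb N^2$, let $\sim_1$ be agreement in the first component, and let the other $\sim_i$ be the identity. Put $f(t,m)=(t+1,m)$, $a=(0,0)$ and $P=\mathbb N\times\{0\}$. Interpret $Q_s$ and $Z$ according to the run. Let $(t,m)\in C_c$ iff $m$ lies between $1$ and the value of counter $c$ at time $t$. Let $M$ mark the element to be added or removed at time $t$, if there is one. Let $g$ map that element and $(t,0)$ to $(t,0)$. This is a model, and Lemma 4 applies. ∎

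## 5 Conjunctive Query Answering under Gödel Semantics

We now prove the upper bounds. Fix a $\mathcal{SHIQ}$ ontology $\mathcal O$, a fuzzy CQ $q$ over simple roles, and a degree $d>0$. To decide consistency, omit everything below that refers to $q$.

We make three assumptions without loss of generality.

- There is at least one individual name, and those of $q$ count as individuals of $\mathcal O$.
- The query is connected, since $q\ge d$ is entailed iff this holds for each component.
- Role assertions have only lower bounds. An assertion $\langle r(a,b)\le c\rangle$ can be replaced by $B(b)$ and $\langle(\exists r.B)(a)\le c\rangle$, where the fresh name $B$ can be interpreted as $E(\cdot,b)$.

For an interpretation $\mathcal I$, let $\mathcal I_d$ be the classical structure on the $\sim_d$-classes in which an atom is true if its degree is at least $d$. Then $\mathcal I\models q\ge d$ iff $q$ has a match in $\mathcal I_d$.

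### 5.1 Types and Stars

Let $\Gamma$ be the set of rooted trees with at most $|q|$ nodes whose nodes are labelled by sets of concept names of $q$, and whose edges are labelled by nonempty sets of roles of $q$ and their inverses. We regard each tree as a concept built with $\sqcap$ and restrictions $\exists(r_1\cap\dots\cap r_l).C$. Here $\cap$ is interpreted by $\min$, so (L1) remains valid.

Let $\mathrm{cl}$ contain all subconcepts of $\mathcal O$ and $\Gamma$, and also $\top$. Close it under passing from $\exists r.C$ to $\exists s.C$, and from $\forall r.C$ to $\forall s.C$, for all transitive $s$. Put $\ell=|\mathrm{cl}|+|\mathcal O|+|q|$. Let $\sqsubseteq_i$ be the reflexive and transitive closure of the role inclusions of degree at least $i$ and their inverses.

An *$i$-type* is a map $t\colon\mathrm{cl}\to\{0,\dots,i\}$ with two properties. It respects $\top,\bot,\sqcap,\sqcup,\neg$ in the Gödel chain $\{0,\dots,i\}$. It satisfies $\min(t(C),c)\le t(D)$ for every GCI $\langle C\sqsubseteq D\ge c\rangle$. We say that $C$ *holds* in $t$ if $t(C)=i$. We write $t|_j$ for $\min(t,j)$; every concept holds in $t|_0$.

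The sets $\Theta_i$ of *edge types* are defined for $i=k,\dots,1$, with $\Theta_{k+1}=\emptyset$. Consider tuples $\theta=(t,R,t',S)$, where $t,t'$ are $i$-types, $R$ is a nonempty set of roles of $\mathcal O$ and $q$ and their inverses, and $S\subseteq\Theta_{i+1}$. The inverse of $\theta$ is $\theta^-=(t',R^-,t,S^-)$, where $R^-$ and $S^-$ are formed elementwise. The tuple belongs to $\Theta_i$ if both it and its inverse satisfy:

- **(E1)** If $r\in R$ and $r\sqsubseteq_is$, then $s\in R$.
- **(E2)** Let $s\in R$ be transitive and $s\sqsubseteq_ir$. If $\forall r.C$ holds in $t$, then $\forall s.C$ holds in $t'$. If $\exists r.C\in\mathrm{cl}$ and $\exists s.C$ holds in $t'$, then $\exists r.C$ holds in $t$.
- **(E3)** Every $(u,R',u',S')\in S$ has $u|_i=t$, $u'|_i=t'$ and $R'\subseteq R$.

A *star* of level $i$ consists of an $i$-type $t$, a set $P$ of *ports*, an edge type in $\Theta_i$ with first component $t$ for each port, and an equivalence relation $\equiv$ on $P$. At level 1, $\equiv$ must be the identity.

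A star describes a $\sim_i$-class and some of its edges. The relation $\equiv$ records which of them lead into the same $\sim_1$-class, which is needed because of (L2). We write $S(p)$ for the last component of the type of port $p$.

Let $P[r,C]$ be the set of ports whose type $(t,R,t',S)$ has $r\in R$ and $C$ holding in $t'$. For a role conjunction, all conjuncts must be in $R$. The star is *correct* if, for all restrictions in $\mathrm{cl}$:

- $\exists r.C$ holds in $t$ iff $P[r,C]\ne\emptyset$;
- ${\ge}m\,r.C$ holds in $t$ iff $P[r,C]$ meets at least $m$ classes of $\equiv$;
- $\forall r.C$ holds in $t$ iff it holds in $t|_{i-1}$ and $P[r,\top]\subseteq P[r,C]$;
- ${\le}m\,r.C$ holds in $t$ iff it holds in $t|_{i-1}$ and $|P[r,C]|\le m$.

A star of level $i+1$ with type $t'$ and ports $P'$ *fits* into a star of level $i$ with type $t$ and ports $P$, via $\pi\colon P'\to P$, if:

- $t'|_i=t$;
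- the type of each port $p'$ belongs to $S(\pi p')$; and
- $p'\equiv p''$ iff $\pi p'\equiv\pi p''$.

The map $\pi$ need not be injective. Define size bounds by

$$\beta_k=\ell^2+\ell+1,\qquad \beta_i=(|\Theta_{i+1}|+1)\big(\beta_k+\beta_{i+1}(|\Theta_{i+1}|+1)^{\beta_{i+1}}\big).$$

**Definition 7.** A star of level $i$ is *good* if it is correct, has at most $\beta_i$ ports, and satisfies the following.

- **(G1)** If $i<k$, some good star of level $i+1$ fits into it.
- **(G2)** For each port $p$ and each $\theta\in S(p)$, some good star of level $i+1$ fits into it with a port of type $\theta$ mapped to $p$.
- **(G3)** If $i=d$, no tree of $\Gamma$ that holds in its type contains a match of $q$.

The *viable* stars form the largest set of good stars of level 1 such that, whenever a member has a port of type $\theta$, some member has a port of type $\theta^-$.

### 5.2 Cores

A *tower* has a set of vertices at each level $1,\dots,k$. Each vertex carries its own copy of a good star of that level, which is viable at level 1. At each level some ports are paired by *links*, and a port may be linked to itself. We require:

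- **(T1)** Every vertex of level $i>1$ has a *base* of level $i-1$, into whose star its star fits via a specified map $\pi$.
- **(T2)** Linked ports have mutually inverse types. Above level 1, their images under $\pi$ are linked too.
- **(T3)** No two ports of one vertex are linked to ports of the same vertex.

An *$r$-link* from $v$ to $w$ is a link between these vertices whose port at $v$ has $r$ in its role set. The vertices of level $d$, with the concept names holding in their types and with their links, form a classical structure.

**Definition 8.** A *core* is a tower whose vertices of level $i$ are of the form $a^i$, for the individuals $a$, where $a^i$ is the base of $a^{i+1}$. Different individuals may share a vertex. We require:

- **(C1)** For $\langle C(a)\bowtie c\rangle\in\mathcal O$, the type $t$ of $a^k$ has $t(C)\bowtie c$. For $\langle a\approx b\bowtie c\rangle\in\mathcal O$, we have $\max(\{0\}\cup\{i\mid a^i=b^i\})\bowtie c$. For $\langle r(a,b)\ge c\rangle\in\mathcal O$, there is an $r$-link from $a^c$ to $b^c$.
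- **(C2)** Take the structure at level $d$. At each vertex, attach by its root a fresh copy of every tree of $\Gamma$ that holds in the type of that vertex. The result has no match of $q$.

**Lemma 9.** *$\mathcal O$ has a model $\mathcal I$ with $\mathcal I\not\models q\ge d$ iff a core exists.*

The proof is in Appendix B.

### 5.3 Complexity Results

**Theorem 10.** *Under Gödel semantics with $n$ degrees and unary numbers, consistency in $\mathcal{SHIQ}$ is in $(n-1)$-ExpTime. Entailment of fuzzy CQs over simple roles is in $n$-ExpTime, and in $(n-1)$-ExpTime for queries of bounded size.*

*Proof.* For fixed $k$, downward induction on $i$ gives

$$|\Theta_i|\le\exp_{k-i+1}(\mathrm{poly}(\ell)),\qquad\beta_i\le\exp_{k-i}(\mathrm{poly}(\ell)).$$

Up to renaming of ports, there are thus at most $\exp_{k-i+1}(\mathrm{poly}(\ell))$ stars of level $i$ with at most $\beta_i$ ports. We compute the good stars level by level, trying all maps $\pi$. We then compute the viable stars by repeated deletion.

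A core consists of at most $k\ell$ stars, together with their maps and links. So there are at most $\exp_k(\mathrm{poly}(\ell))$ candidates. Conditions (G3) and (C2) can be checked in time $2^{\mathrm{poly}(\ell)}$. Hence the existence of a core is decidable in time $\exp_k(\mathrm{poly}(\ell))$.

Finally, $\ell\le\mathrm{poly}(|\mathcal O|)\cdot2^{\mathrm{poly}(|q|)}$, and Lemma 9 gives the claim. ∎

Theorems 3, 5, 6 and 10 together prove Theorem 1. They have the following consequence for crispification.

**Corollary 11.** *Let $n\ge3$ and let equality be graded.*

1. *For no t-norm is there a computable, consistency-preserving translation from $\mathcal{ALCOIN}$ into classical $\mathcal{SROIQ}$. If $\otimes\neq\min$, there is none even from $\mathcal{ALCIF}$.*
2. *If $\otimes=\min$, no such translation from $\mathcal{ALCIF}$ into classical $\mathcal{SHIQ}$ runs in time $\exp_{n-3}(\mathrm{poly})$.*

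*Proof.* Classical $\mathcal{SROIQ}$ is decidable [16], which gives the first claim. Classical $\mathcal{SHIQ}$ is in ExpTime [23]. A translation as in the second claim would therefore put an $(n-1)$-ExpTime-hard problem into $(n-2)$-ExpTime, contradicting the time hierarchy theorem. ∎

## 6 Related Work

Crispification goes back to Straccia [22] and was developed for finite Łukasiewicz chains in [4]. The closest work is [6], from which we take the syntax and the query languages. Its results concern two-valued equality and are not contradicted by ours. With two-valued equality, reasoning in Gödel $\mathcal{ALCQ}$ has an ExpTime bound even over the real interval [7]. The undecidability results of [5] rely on infinitely many degrees, whereas ours need only three.

Graded equality with congruence axioms is treated by Hájek [15]. For the minimum, it is closely related to the Heyting-valued sets of Fourman and Scott [12]. Armengol, Dellunde and García-Cerdaña [1] add axioms for fuzzy equalities to a fuzzy DL, and Lutz, Wolter and Zakharyaschev [17] combine classical DLs with similarity measures. We know of no earlier decidability or complexity results for number restrictions that count modulo a graded equality.

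Several of our techniques have classical ancestors. Forcing a grid through commuting relations is familiar from products of modal logics [13]. The case $n=3$ of Theorem 5 resembles the 2ExpTime-hardness of $\mathrm{S5}_{\mathcal{ALCQI}}$ due to Artale, Lutz and Toman [2]. The clocks adapt the nested counters of Stockmeyer [21] and of Sistla, Vardi and Wolper [20]. Representing counters by sizes of sets follows Degtyarev, Fisher and Lisitsa [10]. Stars are a standard tool for counting logics [19], and rolling up the tree-shaped parts of a query is standard for $\mathcal{SHIQ}$ [14].

Fiuk [11] proves decidability and non-elementary lower bounds for the guarded fragment with nested equivalences, and derives a decidable extension of $\mathcal{ALCHI}$. That setting has no number restrictions. In ours the equivalences are congruences, and it is counting modulo them that causes the complexity.

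## 7 Conclusions and Future Work

Finitely many degrees are cheap only as long as number restrictions count with two-valued equality. With graded equality, $\mathcal{SHIQ}$ is decidable over a finite chain exactly when the t-norm is the minimum, and each degree then adds one exponential. The full logic of OWL 2 DL becomes undecidable over every finite chain with at least three elements.

Some questions about queries remain open under Gödel semantics. For fuzzy CQs of unbounded size, our bounds differ by one exponential. Our algorithm does not cover non-simple roles in queries, or threshold CQs whose atoms have different degrees. Finally, all our lower bounds use inverse roles, and it would be useful to know how much of the classification survives without them.

## Appendix

### A Proof of Lemma 4

Write all GCIs of the layered ontology as $\top\sqsubseteq C$, and put all concepts in negation normal form. Introduce names $U_1,\dots,U_k$, and a name $\bar A$ for each concept name $A$. Define $C^\circ$ recursively by

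$$(\neg A)^\circ=\bar A,\qquad(\forall r.C)^\circ=\forall r.(C^\circ\sqcup U_k),$$

leaving names, the nominal and all other constructors unchanged. The fuzzy ontology contains:

- $\langle U_i(a)\le i-1\rangle$ and $\exists s.U_i\sqsubseteq U_i$, for all $i$ and all occurring roles $s$ and their inverses;
- $\top\sqsubseteq A\sqcup\bar A$ and $A\sqcap\bar A\sqsubseteq U_i$, for each name $A$ of level $i$;
- $\top\sqsubseteq C^\circ$ for each GCI $\top\sqsubseteq C$, and $C^\circ(a)$ for each assertion $C(a)$;
- $\langle\top\sqsubseteq{\le}m\,r\ge i\rangle$ for each bound $\mathrm{bd}(r,m,i)$.

**From a fuzzy model to a layered one.** Let $W$ be the set of elements $x$ with $U_i(x)<i$ for all $i$. It contains $a$ and is closed under edges of degree $k$ in both directions. Define $\mathcal J$ on $W$ by keeping the facts of degree $k$ and the relations $\sim_i$.

Let $A$ have level $i$. At each element of $W$, one of $A,\bar A$ has value $k$ and the other has value below $i$. If $A(x)=k$ and $x\sim_iy\in W$, then $A(y)\ge i$, and hence $A(y)=k$. So the levels of names are respected.

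By induction on $C$, if $x\in W$ and $C^\circ(x)=k$, then $x\in C^{\mathcal J}$. The case of $\exists$ uses the closure of $W$, and the case of $\forall$ uses $U_k<k$. Finally, if $x'\sim_jx$ and $r(x',y)=k$, then $r(x,y)\ge j$. The bounds therefore follow from (L4).

**From a layered model to a fuzzy one.** Given a layered model $\mathcal J$, put

$$E(x,y)=\max\{j\mid x\sim_jy\},\qquad r(x,y)=\max\{j\mid x\sim_jx',\ y\sim_jy'\text{ for some }(x',y')\in r^{\mathcal J}\},$$

where $\max\emptyset=0$. Let $U_i$ be constantly $i-1$. A name $A$ of level $i$ has value $k$ on $A^{\mathcal J}$ and $i-1$ elsewhere, and $\bar A$ is defined in the opposite way. All names are extensional, and the first two groups of axioms hold.

By induction, $x\in C^{\mathcal J}$ implies $C^\circ(x)=k$. In the case of $\forall$, pairs outside $r^{\mathcal J}$ have degree at most $k-1$, which is the value of $U_k$. By (L4), the last group of axioms restates the bounds. ∎

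### B Proof of Lemma 9

#### B.1 Soundness

Given a core, we extend it level by level to a tower in which every port is linked and every vertex below level $k$ is a base.

At level 1, take an unlinked port of type $\theta$. Add a new vertex with a viable star that has a port of type $\theta^-$, and link the two ports. Repeat this in $\omega$ rounds, until all ports are linked.

Suppose level $i<k$ is finished. Using (G1), first add a vertex over each vertex of level $i$ that is not yet a base. Now let $p'$ be an unlinked port of level $i+1$, of type $\theta$. Its image $\pi p'$ is linked to a port $\bar p$ of some vertex $w$, and $\theta^-\in S(\bar p)$ by (T2). By (G2), we can add a new vertex with base $w$ that has a port of type $\theta^-$ over $\bar p$. We link this port to $p'$, and again repeat in $\omega$ rounds.

Every new link involves a new vertex. Hence (T3) is preserved, and each level consists of the core, trees attached to it, and separate trees.

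Two ports of a vertex are $\equiv$-related iff they have the same image at level 1. By (T2) and (T3), this happens iff they lead to vertices that lie over the same vertex of level 1. We call this fact $(\dagger)$.

Let $\Delta$ be the set of vertices of level $k$. For $x\in\Delta$, let $x^i$ be the vertex of level $i$ below $x$. Every vertex has this form. Define $\mathcal I$ as follows, with $\max\emptyset=0$.

- The individual $a$ denotes $a^k$, and $E(x,y)=\max\{i\mid x^i=y^i\}$.
- $A(x)$ is the value of $A$ in the type of $x$, or $0$ if $A\notin\mathrm{cl}$.
- $r(x,y)$ is the largest $i$ such that $x^i$ is joined to $y^i$ by an $r$-link, or by a nonempty path of $s$-links for some transitive $s\sqsubseteq_ir$.

By (T2) and (E3), the last condition passes from level $i$ to all lower levels. So $r(x,y)\ge i$ iff it holds at level $i$. The type of $x^i$ is the truncation of the type of $x$. Thus all names are extensional.

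The role inclusions hold by (E1). For transitive $r$, (E1) shows that $r(x,y)\ge i$ iff there is a nonempty path of $r$-links from $x^i$ to $y^i$, so $r$ is transitive. For simple $r$, only single links contribute.

We claim that, for $C\in\mathrm{cl}$, we have $C(x)\ge i$ iff $C$ holds in the type of $x^i$. The proof is by induction on $C$ and then on $i$.

- Names and Boolean constructors are handled by the definition of types.
- For ${\le}m\,r.C$, the linked ports of $x^i$ lead to distinct $\sim_i$-classes by (T3). The claim follows from correctness and (L4).
- For ${\ge}m\,r.C$, use correctness, (L2) and $(\dagger)$.
- For $\forall r.C$ and $\exists r.C$, correctness together with (L3) and (L1) covers single links. Consider a path of $s$-links with $s\sqsubseteq_ir$ transitive. By (E2), if $\forall r.C$ holds at its start, then $\forall s.C$ holds at all later vertices, and correctness gives $C$ at its end. If $C$ holds at its end, then $\exists s.C$ holds at the last vertex but one. By (E2) it propagates backwards and gives $\exists r.C$ at the start. A path of length one is an $r$-link by (E1).

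Hence $\mathcal I$ satisfies the GCIs, and by (C1) it satisfies the assertions.

On the symbols of $q$, the structure $\mathcal I_d$ is level $d$ of the tower. Suppose that $q$ has a match there. Its image is connected and has at most $|q|$ vertices. If the image avoids the core, it is a tree of $\Gamma$. By the claim, this tree holds in the type of its root, contradicting (G3). Otherwise the image consists of core vertices with trees of $\Gamma$ attached, each holding in the type of its root. This contradicts (C2).

#### B.2 Completeness

Let $\mathcal I$ be a model with $\mathcal I\not\models q\ge d$. A $\sim_i$-class $v$ has the $i$-type $C\mapsto\min(C(x),i)$, for any $x\in v$.

An *edge* at $v$ is a pair $(v,w)$ of $\sim_i$-classes between which some role of $\mathcal O$ or $q$, or its inverse, has degree at least $i$. Its *direction* is the $\sim_1$-class containing $w$. An edge $(v',w')$ of level $i+1$ lies *over* $(v,w)$ if $v'\subseteq v$ and $w'\subseteq w$.

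The type of $(v,w)$ consists of the type of $v$, the set of roles of degree at least $i$, the type of $w$, and the set of types of the edges over $(v,w)$. Conditions (E1) and (E3) are immediate, and (E2) follows from transitivity, (L1) and (L3). So this type is in $\Theta_i$.

Every set of edges at $v$ *induces* a star, in which $\equiv$ means having the same direction. By (L1)–(L4), the set of all edges at $v$ induces a correct star. Choose witnesses for the restrictions $\exists,\ge$ that hold, and for the restrictions $\forall,\le$ that fail at level $i$ but not before. This gives a set $W(v)$ of at most $\ell^2$ edges, and every superset of $W(v)$ induces a correct star. All induced stars satisfy (G3), since $\mathcal I_d$ has no match of $q$.

**Claim.** *Let $v$ be a $\sim_i$-class and $Q$ a set of at most $\ell+1$ edges at $v$. Then some set $P\supseteq Q$ of edges at $v$ induces a good star with the following property. If $i<k$ and $P'$ is any set of at most $\beta_{i+1}$ edges at a $\sim_{i+1}$-class inside $v$, then the star of $P'$ fits into that of $P$. The map can be chosen so that an edge lying over an edge of $P$ is sent to that edge.*

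We use downward induction on $i$. For $i=k$, take $P=Q\cup W(v)$. Now let $i<k$ and $\beta=\beta_{i+1}$.

For a direction $D$, let $S_D$ be the union of the sets $S(p)$ over all edges $p$ at $v$ with direction $D$. We *select* the directions of the edges in $Q\cup W(v)$. In addition, for each nonempty $B\subseteq\Theta_{i+1}$ with $|B|\le\beta$, we select $\beta$ directions $D$ with $B\subseteq S_D$, or all of them if there are fewer.

Let $P$ contain $Q\cup W(v)$. For each selected $D$ and each $\theta\in S_D$, let it also contain one edge $p$ with direction $D$ and $\theta\in S(p)$. Then $|P|\le\beta_i$, the induced star is correct, and all edges of $P$ have selected directions.

Let $P'$ be as in the claim. It has at most $\beta$ directions. For each of them, say $D$, let $B_D\subseteq S_D$ be the set of types of the edges of $P'$ with direction $D$. We construct an injective map $D\mapsto D^*$ into the selected directions such that $B_D\subseteq S_{D^*}$.

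If $D$ is selected, put $D^*=D$. Treat the other directions one at a time. If $D$ is not selected, then $\beta$ directions were selected for $B_D$. At most $\beta-1$ of them are in use, so one is available as $D^*$.

Now map each edge of $P'$ to the edge below it, if that edge is in $P$. Its direction is then selected, and hence unchanged. Map any other edge, of type $\theta$ and direction $D$, to an edge $p\in P$ with direction $D^*$ and $\theta\in S(p)$. Since $D\mapsto D^*$ is injective, this map preserves and reflects $\equiv$. It is therefore a fit.

For (G1), apply the induction hypothesis to any $\sim_{i+1}$-class inside $v$, and fit the resulting star into that of $P$. For (G2), let $p\in P$ and $\theta\in S(p)$, and choose an edge $p'$ of type $\theta$ over $p$. By the induction hypothesis, $p'$ belongs to a set $P'$ that induces a good star. The fit just constructed sends $p'$ to $p$. This proves the claim.

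All good stars of level 1 that are induced in $\mathcal I$ are viable. Indeed, for an edge $(v,w)$ we can apply the claim to $w$ with $Q=\{(w,v)\}$.

To obtain a core, let $a^i$ be the $\sim_i$-class of $a$, and call these classes *named*. Give each named class the star supplied by the claim, where $Q$ is the set of its edges to named classes. Link each such edge $(v,w)$ to $(w,v)$, and use the fits from the claim.

An edge between named classes lies over an edge between named classes, so (T2) holds. Conditions (T1), (T3) and (C1) are immediate. The structure in (C2) maps homomorphically into $\mathcal I_d$, so it has no match of $q$. ∎
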